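\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\Wo}{W_*}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof for Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a recommender knows a feature vector for every user and every item, and that ratings are a low-rank bilinear function of these features. Each observed rating is then a rank-one measurement of an unknown matrix. Jain and Dhillon (2013) identified three properties of such measurements under which alternating minimization converges linearly to that matrix. We give a short proof of their theorem, for all ranks at once and under weaker hypotheses. The proof never computes a least squares update. It compares the update with a single competitor, and Pythagoras' theorem turns the comparison into a contraction. Normal equations, matrix inverses, principal angles and singular vector perturbation theory are not needed. We also derive the resulting sample bounds for Gaussian matrix sensing, inductive matrix completion and multi-label regression.
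\end{abstract}

\section{Introduction}\label{sec:intro}
Matrix completion has nothing to say about a user who has not yet rated anything. Inductive matrix completion addresses this by modelling a rating as $\x^T\Wo\y$, where $\x$ and $\y$ are known features of the user and the item, and $\Wo\in\R^{d_1\times d_2}$ is an unknown matrix of rank $k$. Learning the model is an instance of a more general task: recover $\Wo$ from rank-one measurements
$$b_i=\x_i^T\Wo\y_i,\qquad i=1,\dots,m.$$

A natural method writes the estimate as $UV^T$ and fits the two factors in turn by least squares. The main theorem of Jain and Dhillon \cite[Theorem 1]{JD13} says that this method, started spectrally, converges linearly if the measurements have three concentration properties with accuracy $1/(100k^{3/2}\beta)$. Here $\beta$ is the condition number of $\Wo$. Their proof solves the normal equations in order to write an update as a power iteration plus an error. It bounds the inverse of a block Gram matrix, a block cross term, and the inverse of the triangular factor in a QR decomposition. These bounds show that a principal angle decreases, and a $\sin\Theta$ theorem controls the initial angle.

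We measure progress instead by the Frobenius norm of the part of $\Wo$ that the current subspace misses. Let $\rho$ be this residual for the factor held fixed, $\rho'$ the residual for the factor just fitted, and $W$ the fitted matrix. The proof rests on the two inequalities
$$\rho^2+\tfrac34\rho'^2\ \le\ \|W-\Wo\|_F^2\ \le\ \tfrac{13}{11}\rho^2 .$$
The right one holds because $W$ fits the data at least as well as the projection of $\Wo$ does. The left one is Pythagoras' theorem, and is valid once $\rho$ is small. The unavoidable error $\rho^2$ uses up nearly all of the upper bound, which forces $\rho'\le\rho/2$.

This argument needs accuracy $1/(4\sqrt{k}\beta)$ for the initialization and only $1/(24k)$ afterwards. Up to logarithmic factors and incoherence parameters, the number of samples per step in the three applications of \cite{JD13} becomes the following.\\[6pt]
{\bf (a) Gaussian Matrix Sensing}: $k^2\beta^2(d_1+d_2)$, in place of $k^4\beta^2(d_1+d_2)$.\\[6pt]
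{\bf (b) Inductive Matrix Completion}: $(k^2+k\beta^2)d_1d_2$, in place of $k^3\beta^2d_1d_2$.\\[6pt]
{\bf (c) Multi-label Regression with $L$ Labels}: $(k^2+k\beta^2)d_1L$, in place of $k^3\beta^2d_1L$.\\[6pt]
These bounds are by-products, and we do not claim that they are the best known.

\medskip
{\bf Related Work}: The view of alternating minimization as a noisy power method is due to Jain, Netrapalli and Sanghavi \cite{JNS13}, and \cite{JD13} adapts it to rank-one measurements. Hardt \cite{Hardt14} streamlined it for matrix completion by tracking the tangent of the largest principal angle. This removes the triangular factor from the convergence argument, but the update must still be solved for and its error term bounded. Zhao, Wang and Liu \cite{ZWL15} analyze the method through a notion of projected oracle divergence. Oseledets, Rakhuba and Uschmajew \cite{ORU18} treat it as minimization over moving subspaces and obtain local rates by linearization. The Gaussian rank-one case was developed further in \cite{ZJD15}, and its sample complexity was improved in \cite{DLS23}. For inductive matrix completion with an incoherent ratings matrix, gradient methods need a number of samples only nearly linear in the feature dimension \cite{ZDG18,YM26}.

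Our ingredients are familiar. The closest precedent is the proof of Theorem 2.2 in \cite{JNS13}. It uses the same comparison with a projection of $\Wo$, but only once, to turn an angle bound already obtained from the power method into an error bound. Near-optimality of least squares under a subspace embedding, and its combination with Pythagoras' theorem, are standard in sketched regression \cite{Sarlos06,Woodruff14}. Our estimate \eqref{eq:embed} is the blockwise bound that \cite{JD13} applies to its Gram matrix, used here on a space of up to twice the dimension. What we add, and have not seen elsewhere, is that the comparison itself gives the contraction, so that the power method analysis can be dropped.

\medskip
{\bf Paper Organization}: Section~\ref{sec:main} contains the algorithm, the theorem and its complete proof. Sections~\ref{sec:sense}, \ref{sec:imc} and~\ref{sec:mult} verify the hypotheses for the three applications, using a concentration bound from Appendix~\ref{app:prelim}. Appendix~\ref{app:output} concerns a misprint in the output line of \cite{JD13}.

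\section{Matrix Estimation from Rank-one Measurements}\label{sec:main}
Fix $\Wo\in\R^{d_1\times d_2}$ of rank $k$, with singular values $\sigma_1\ge\dots\ge\sigma_k>0$, and let $\beta=\sigma_1/\sigma_k$. Algorithm~\ref{alg:altmin} is the method of \cite{JD13}. As there, each step uses a fresh batch of measurements, independent of the earlier batches. Any minimizer may be chosen in the least squares steps. We write $QR(\cdot)$ for the orthonormal factor of a thin QR decomposition.

\begin{algorithm}[ht]
\caption{Alternating minimization for rank-one measurements \cite{JD13}}\label{alg:altmin}
\begin{algorithmic}[1]
\STATE {\bf Input}: batches $0,1,\dots,2H$, each of $m$ triples $(\x_i,\y_i,b_i)$ with $b_i=\x_i^T\Wo\y_i$
\STATE $U_0\leftarrow$ leading $k$ left singular vectors of $S=\frac1m\sum_i b_i\x_i\y_i^T$, summed over batch $0$
\FOR{$h=0$ to $H-1$}
\STATE $\widehat V_{h+1}\leftarrow\argmin_{V\in\R^{d_2\times k}}\sum_i(b_i-\x_i^TU_hV^T\y_i)^2$ on batch $2h+1$;\quad $V_{h+1}\leftarrow QR(\widehat V_{h+1})$
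\STATE $\widehat U_{h+1}\leftarrow\argmin_{U\in\R^{d_1\times k}}\sum_i(b_i-\x_i^TUV_{h+1}^T\y_i)^2$ on batch $2h+2$;\quad $U_{h+1}\leftarrow QR(\widehat U_{h+1})$
\ENDFOR
\STATE {\bf Output}: the last fitted matrix, $W_H=\widehat U_HV_H^T$
\end{algorithmic}
\end{algorithm}

The output is printed in \cite{JD13} as $U_H\widehat V_H^T$ in the algorithm and as $U_HV_H^T$ in the theorem. We read both as the last fitted matrix, which is also what \cite{JNS13} returns. Appendix~\ref{app:output} shows that neither expression can be meant literally.

\begin{theorem}\label{thm:main}
Let $\delta_1=\frac{1}{4\sqrt{k}\,\beta}$ and $\delta_2=\frac1{24k}$. Suppose that batch $0$ has Property 1 and that every later batch has Properties 2 and 3.
\begin{enumerate}
\item {\bf Initialization}: $\|S-\Wo\|_2\le\delta_1\|\Wo\|_2$.
\item {\bf Diagonal terms}: for unit vectors $\bu\in\R^{d_1}$, $\bv\in\R^{d_2}$ independent of the batch,
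$$\Big\|\frac1m\sum_i(\x_i^T\bu)^2\y_i\y_i^T-I\Big\|_2\le\delta_2,\qquad
\Big\|\frac1m\sum_i(\y_i^T\bv)^2\x_i\x_i^T-I\Big\|_2\le\delta_2 .$$
\item {\bf Cross terms}: for unit vectors $\bu\perp\bu'$ and $\bv\perp\bv'$ independent of the batch,
$$\Big\|\frac1m\sum_i(\x_i^T\bu)(\x_i^T\bu')\y_i\y_i^T\Big\|_2\le\delta_2,\qquad
\Big\|\frac1m\sum_i(\y_i^T\bv)(\y_i^T\bv')\x_i\x_i^T\Big\|_2\le\delta_2 .$$
\end{enumerate}
Then $\|W_H-\Wo\|_F\le3^{-H}\sigma_k$ for every $H\ge1$. In particular, for $0<\epsilon<\|\Wo\|_F$, we have $\|W_H-\Wo\|_2\le\epsilon$ after $H=\lceil\log(\|\Wo\|_F/\epsilon)\rceil$ iterations.
\end{theorem}

This contains \cite[Theorem 1]{JD13}. That theorem assumes the same three properties with accuracy $1/(100k^{3/2}\beta)$, which is smaller than both $\delta_1$ and $\delta_2$. It allows $100\log(\|\Wo\|_F/\epsilon)$ iterations, which is at least our $H$ whenever it allows any iteration at all.

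\begin{proof}
Consider an update of $V$. Put $W=U_h\widehat V_{h+1}^T$, and let $P=U_hU_h^T$ and $Q=V_{h+1}V_{h+1}^T$. These are orthogonal projections with $PW=W=WQ$. Define the residuals
$$\rho=\|(I-P)\Wo\|_F,\qquad \rho'=\|\Wo(I-Q)\|_F .$$
We show that if $\rho\le\sigma_k/2$, then
\begin{equation}\label{eq:key}
\rho^2+\tfrac34\rho'^2\ \le\ \|W-\Wo\|_F^2\ \le\ \tfrac{13}{11}\rho^2 .
\end{equation}

\noindent{\bf Upper bound.} Let $f(Z)=\frac1m\sum_i(\x_i^TZ\y_i)^2$, summed over the current batch. Apply Gram--Schmidt to the columns of $U_h$ and $\Wo$ to get an orthonormal basis $\bu_1,\dots,\bu_r$ of their span, with $r\le2k$. This basis depends only on $\Wo$ and the earlier batches, so Properties 2 and 3 apply to it. Hence every matrix of the form $Z=\sum_p\bu_p\z_p^T$ satisfies
\begin{align}
\big|f(Z)-\|Z\|_F^2\big|
&=\Big|\sum_{p,q}\z_p^T\Big(\frac1m\sum_i(\x_i^T\bu_p)(\x_i^T\bu_q)\y_i\y_i^T-\mathbf 1_{p=q}\,I\Big)\z_q\Big|\nonumber\\
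&\le\delta_2\Big(\sum_p\|\z_p\|_2\Big)^2\le2k\delta_2\|Z\|_F^2=\tfrac1{12}\|Z\|_F^2 .\label{eq:embed}
\end{align}
Both $W-\Wo$ and $P\Wo-\Wo$ have this form. Moreover, $P\Wo=U_h(\Wo^TU_h)^T$ is a candidate in the least squares problem that $W$ solves. Therefore
$$\tfrac{11}{12}\|W-\Wo\|_F^2\le f(W-\Wo)\le f(P\Wo-\Wo)\le\tfrac{13}{12}\rho^2 .$$

\noindent{\bf Lower bound.} A vector $\w$ in the column space of $\Wo$ equals $\Wo\z$ for some $\z$ with $\|\z\|_2\le\|\w\|_2/\sigma_k$. So $\|(I-P)\w\|_2\le\rho\|\z\|_2\le\frac12\|\w\|_2$, that is, $\|P\w\|_2^2\ge\frac34\|\w\|_2^2$. Now
$$\|W-\Wo\|_F^2\stackrel{\zeta_1}{=}\rho^2+\|W-P\Wo\|_F^2
\stackrel{\zeta_2}{\ge}\rho^2+\|P\Wo(I-Q)\|_F^2
\stackrel{\zeta_3}{\ge}\rho^2+\tfrac34\rho'^2 .$$
Here $\zeta_1$ is Pythagoras' theorem, $\zeta_2$ multiplies on the right by the projection $I-Q$, which annihilates $W$, and $\zeta_3$ takes $\w$ to be each column of $\Wo(I-Q)$. This proves \eqref{eq:key}.

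\medskip
\noindent{\bf Induction.} By \eqref{eq:key}, $\rho'^2\le\frac8{33}\rho^2$, so $\rho'\le\rho/2$. After transposition, the same argument applies to an update of $U$, and the $\rho'$ of each update is the $\rho$ of the next.

For the start, let $P_0=U_0U_0^T$. Since $P_0S$ is a best rank-$k$ approximation of $S$, we have $\|(I-P_0)S\|_2\le\|S-\Wo\|_2$. Since $(I-P_0)\Wo$ has rank at most $k$, Property 1 gives
$$\|(I-P_0)\Wo\|_F\le\sqrt k\,\big(\|(I-P_0)S\|_2+\|S-\Wo\|_2\big)\le2\sqrt k\,\delta_1\sigma_1=\sigma_k/2 .$$
Thus the $t$-th update has $\rho\le2^{-t}\sigma_k$. For $t=2H$, the upper bound in \eqref{eq:key} yields
$$\|W_H-\Wo\|_F\le\sqrt{13/11}\;4^{-H}\sigma_k\le3^{-H}\sigma_k .$$
\end{proof}

The proof uses Property 1 once, and at most $k(2k+1)$ of the inequalities in Properties 2 and 3 per update. Say that a random batch \emph{has the properties at level $\gamma$} if each of the inequalities in Properties 1--3, for each fixed choice of vectors, fails with probability at most $\gamma$. For such batches, conditioning on the earlier batches and taking a union bound shows that the error bound on $W_H$ holds with probability at least $1-7k^2H\gamma$.

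In the applications, a batch consists of independent copies of a pair $(\x,\y)$, where $\x$ and $\y$ are independent, $\E[\x\x^T]=I$ and $\E[\y\y^T]=I$. Put $M=\Wo/\sigma_1$. For unit vectors $\bu,\bu'$ that are equal or orthogonal, put
\begin{equation}\label{eq:FG}
F=(\x^TM\y)\,\x\y^T,\qquad G=(\x^T\bu)(\x^T\bu')\,\y\y^T .
\end{equation}
Then $\E[F]=M$ and $\E[G]=(\bu^T\bu')I$. Property 1 says that the sample mean of $F$ is within $\delta_1$ of $\E[F]$. Properties 2 and 3 say the same, with $\delta_2$, of $G$ and of its analogue with $\x$ and $\y$ exchanged, which is handled identically. Below, $d=d_1+d_2$, $0<\gamma<1$, and $C$ is a sufficiently large absolute constant.

\section{Matrix Sensing with Gaussian Rank-one Measurements}\label{sec:sense}
In matrix sensing the measurements can be designed. Rank-one Gaussian measurements are attractive because each is described by $d$ numbers rather than $d_1d_2$.

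\begin{lemma}\label{lem:gauss}
Let $\x$ and $\y$ be independent standard Gaussian vectors. If $m\ge Ck^2\beta^2d\log^3(4md/\gamma)$, then a batch has the properties at level $\gamma$.
\end{lemma}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem:mean} for the matrices in \eqref{eq:FG}. A standard Gaussian vector satisfies $\E[(\ba^T\x)^2(\bc^T\x)^2]\le3\|\ba\|_2^2\|\bc\|_2^2$. So, for a unit vector $\ba$,
$$\ba^T\E[FF^T]\ba=\E\big[(\x^TM\y)^2(\ba^T\x)^2\|\y\|_2^2\big]\le3\,\E\big[\|M\y\|_2^2\|\y\|_2^2\big]\le9d\|M\|_F^2\le9kd .$$
In the same way, $\|\E[F^TF]\|_2\le9kd$ and $\|\E[G^2]\|_2\le9d$.

Let $t^2=2\log(4md/\gamma)$, so that $t^4\ge9$. In any fixed orthonormal bases, all $d$ coordinates of $\x$ and $\y$ lie in $[-t,t]$, except with probability at most $2de^{-t^2/2}=\gamma/(2m)$. For the singular bases of $M$, this event gives $\|F\|_2\le kdt^4$. For a basis containing $\bu$ and $\bu'$, it gives $\|G\|_2\le dt^4$. Apply Lemma~\ref{lem:mean} to $F$ with $(K,\delta)=(kdt^4,\delta_1)$, and to $G$ with $(K,\delta)=(dt^4,\delta_2)$.
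\end{proof}

\section{Inductive Matrix Completion}\label{sec:imc}
Here the ratings matrix is $R=X^T\Wo Y$, for feature matrices $X\in\R^{d_1\times n_1}$ and $Y\in\R^{d_2\times n_2}$ of full row rank. As in \cite{JD13}, we absorb a change of basis into $\Wo$ so that $XX^T=I$ and $YY^T=I$. Then $\beta$ is the condition number of $R$. The matrix $X$ is \emph{$\mu$-incoherent} if its columns have norm at most $\mu\sqrt{d_1/n_1}$, and similarly for $Y$.

We sample positions $(i,j)$ uniformly and independently, with replacement. The entry $R_{ij}$, scaled by $\sqrt{n_1n_2}$, is the measurement of $\Wo$ with $\x=\sqrt{n_1}X\e_i$ and $\y=\sqrt{n_2}Y\e_j$.

\begin{lemma}\label{lem:imc}
Let $X$ and $Y$ be $\mu$-incoherent. If $m\ge C\mu^4(k^2+k\beta^2)d_1d_2\log(4d/\gamma)$, then a batch has the properties at level $\gamma$.
\end{lemma}
\begin{proof}
The vectors $\x$ and $\y$ are independent, with identity second moments. They satisfy $\|\x\|_2^2\le K_x:=\mu^2d_1$ and $\|\y\|_2^2\le K_y:=\mu^2d_2$. Let $K=K_xK_y$. Then $\|F\|_2\le K$ and $\|G\|_2\le K$ always. Also,
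$$\E[FF^T]\preceq K_y\,\E\big[\|M^T\x\|_2^2\,\x\x^T\big]\preceq KI,\qquad
\E[G^2]\preceq K\,\E\big[(\x^T\bu)^2\y\y^T\big]=KI,$$
and $\E[F^TF]\preceq KI$ by symmetry. Apply Lemma~\ref{lem:mean} to $F$ with $\delta_1$, and to $G$ with $\delta_2$.
\end{proof}

\section{Multi-label Learning}\label{sec:mult}
In multi-label regression with missing labels, one observes random entries of $R=X^T\Wo\in\R^{n_1\times L}$. This is the model of Section~\ref{sec:imc} with $Y=I$ and $d_2=n_2=L$.

\begin{lemma}\label{lem:mult}
Let $X$ be $\mu$-incoherent. If $m\ge C\mu^2(k^2+k\beta^2)d_1L\log(4d/\gamma)$, then a batch has the properties at level $\gamma$.
\end{lemma}
\begin{proof}
Since $\y=\sqrt L\,\e_j$, the proof of Lemma~\ref{lem:imc} applies with $K_y=L$.
\end{proof}

\appendix
\section{Preliminaries}\label{app:prelim}
The two results below are used only in the applications, and not in the proof of Theorem~\ref{thm:main}. The second is a routine truncation of the first.

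\begin{theorem}[Matrix Bernstein inequality, Theorem 1.6 of \cite{Tropp12}]\label{thm:tropp}
Let $Z_1,\dots,Z_m$ be independent $p\times q$ random matrices with mean zero and $\|Z_i\|_2\le B$ almost surely. Let $\nu$ be at least $\|\sum_i\E[Z_iZ_i^T]\|_2$ and $\|\sum_i\E[Z_i^TZ_i]\|_2$. Then, for all $s>0$,
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|_2\ge s\Big)\le(p+q)\exp\Big(\frac{-s^2/2}{\nu+Bs/3}\Big).$$
\end{theorem}

\begin{lemma}\label{lem:mean}
Let $Z_1,\dots,Z_m$ be independent copies of a random matrix $Z$ with at most $d$ rows and at most $d$ columns. Let $K>0$ and $\delta,\gamma\in(0,1)$. Suppose that
$$\|\E[ZZ^T]\|_2\le K,\qquad\|\E[Z^TZ]\|_2\le K,\qquad\Pr(\|Z\|_2>K)\le\frac{\gamma}{2m},\qquad m\ge\frac{11K}{\delta^2}\log\frac{4d}{\gamma}.$$
Then $\|\frac1m\sum_iZ_i-\E[Z]\|_2\le\delta$ with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
Let $\widetilde Z=Z\,\mathbf 1_{\|Z\|_2\le K}$, and define $\widetilde Z_i$ likewise. With probability at least $1-\gamma/2$, we have $\widetilde Z_i=Z_i$ for all $i$. For unit vectors $\ba,\bc$, the Cauchy--Schwarz inequality gives $|\ba^T\E[Z-\widetilde Z]\bc|\le\sqrt{K\gamma/(2m)}\le\delta/2$. Finally, apply Theorem~\ref{thm:tropp} to $\widetilde Z_i-\E[\widetilde Z]$ with $B=2K$, $\nu=mK$ and $s=m\delta/2$. It shows that $\|\frac1m\sum_i\widetilde Z_i-\E[\widetilde Z]\|_2\le\delta/2$, except with probability at most $2d\exp(-3m\delta^2/(32K))\le\gamma/2$.
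\end{proof}

\section{The Output of Alternating Minimization}\label{app:output}
The matrix $U_HV_H^T$ has all its nonzero singular values equal to $1$, so it cannot approximate a general $\Wo$. The matrix $U_H\widehat V_H^T$ pairs the basis $U_H$ with coefficients fitted to $U_{H-1}$. The following example shows that it can miss the stated rate.

Let $k=d_1=d_2=2$ and $\Wo=\mathrm{diag}(1,1-\tau)$, with $\tau\to0$. Put $J=\e_1\e_2^T+\e_2\e_1^T$ and $N=\Wo^{-1}+\tau J$. Let batch $0$ consist of the four pairs $(\sqrt2N^{1/2}\e_a,\sqrt2\e_b)$ with $a,b\in\{1,2\}$, and every later batch of the four pairs $(\sqrt2\e_a,\sqrt2\e_b)$. All three properties hold with accuracy $O(\tau)$.

We have $S=N\Wo$ and $SS^T=I+2\tau J+O(\tau^2)$. So the first column of $U_0$ spans a line at angle $\theta_0=\pi/4+O(\tau)$ to $\e_1$. The later updates are exactly $\widehat V_{h+1}=\Wo^TU_h$ and $\widehat U_{h+1}=\Wo V_{h+1}$. Hence the corresponding angle for $U_h$ satisfies $\tan\theta_h=(1-\tau)^{2h}\tan\theta_0$. For $1\le H=O(\log(1/\tau))$, it follows that
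$$\|U_H\widehat V_H^T-\Wo\|_2=\|(U_H-U_{H-1})U_{H-1}^T\Wo\|_2\ge(1-\tau)\sin(\theta_{H-1}-\theta_H)=(1+o(1))\,\tau .$$
Thus $U_H\widehat V_H^T$ does not reach accuracy $\epsilon=\tau^2$ within $100\log(\|\Wo\|_F/\epsilon)$ iterations, whereas $\widehat U_HV_H^T=\Wo$ for every $H\ge1$.

\end{document}
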